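# Signature features of polynomial paths at the optimal truncation level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many levels of the signature are needed to identify a generic polynomial path. Améndola, Friz and Sturmfels conjectured that the answer is given by counting parameters. We prove this for planar polynomial paths at every level. In each dimension $d\ge3$ and at every sufficiently high level, we prove the conjectured dimension formula for all degrees, and the conjectured unique recovery for all but $O(d^2)$ degrees. Thus $\log_d m+\log_d\log m+O(1)$ levels are necessary and sufficient for a generic path of degree $m$.

## 1 Introduction

A learning method built on signatures starts with the choice of a truncation level. The number of features grows exponentially with the level, so one would like to stop as soon as the features determine the data. This paper locates that level for polynomial paths, a basic finite-dimensional model of smooth data streams.

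The full signature determines a path up to translation and tree-like equivalence [4, 6]. This says nothing about a fixed truncation, and inversion schemes for general paths recover the path only as the level tends to infinity [7]. For time-augmented paths, Barancikova, Huang and Salvi [3] recover coefficients in a polynomial basis exactly, using a number of levels linear in the degree.

Far fewer levels might suffice. A path of degree $m$ in $\mathbb R^d$ starting at the origin has $dm$ parameters, while the log-signature up to level $k$ has $\lambda_{d,k}\sim d^{k+1}/((d-1)k)$ coordinates. Améndola, Friz and Sturmfels [1, Section 6] conjectured that for $k\ge3$ this count decides both dimension and identifiability, for polynomial as well as piecewise linear paths. They described level two, computed small cases, and showed that paths of sufficiently high degree fill the signature space. Pfeffer, Seigal and Sturmfels [8] studied recovery from level three for $m\le d$. The recent extension to splines [2] treats level two in general and computes dimensions at higher levels in examples. To our knowledge, the conjectured dimension formula for polynomial paths was not known at all high levels in any dimension $d\ge2$.

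We settle the polynomial case of the conjecture in the plane. For every other $d$, we prove the dimension formula outside finitely many levels, with unique recovery outside boundedly many degrees per level.

Section 2 collects the background. Section 3 states the results and explains the method, and Section 4 applies them to the choice of truncation level. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Preliminaries on signatures

Let $d\ge2$ and $n=d-1$. Let $V=\mathbb C^d$ have basis $e_0,\dots,e_n$, and put $W=\operatorname{span}(e_1,\dots,e_n)$. A property is *generic* if it holds outside a proper algebraic subset. A generic property of complex paths therefore holds for almost every real path.

**Definition 1.** The *signature up to level $k$* of a smooth path $X:[0,h]\to V$ is $g(h)$, where
$$g'=g\otimes X',\qquad g(0)=1,$$
in the tensor algebra $\mathcal T(V)$ truncated above degree $k$.

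Its coordinates are the iterated integrals of $X$, and it does not depend on the parametrisation. It lies in $G=\exp\mathfrak g$, where $\mathfrak g$ is the free nilpotent Lie algebra of step $k$ on $V$. Write $\lambda=\lambda_{d,k}=\dim\mathfrak g$. The ideal $L$ generated by $W$ has dimension $N=\lambda-1$. Differentiating the defining equation gives
$$\delta g(h)\,g(h)^{-1}=\int_0^h\operatorname{Ad}(g(t))\,\delta X'(t)\,dt.\tag{1}$$

We use one structural fact about free Lie algebras. It corresponds to cutting a word after every occurrence of a marked letter.

**Theorem 1 (Lazard elimination [9]).** The free Lie algebra on $B\oplus B'$ is the semidirect product of the free Lie algebra on $B$ and the ideal generated by $B'$. This ideal is the free Lie algebra on $\mathcal T(B)\otimes B'$, where $b_1\otimes\dots\otimes b_l\otimes b'$ stands for $[b_1,[\dots,[b_l,b']]]$.

### 2.1 Signatures as coordinates

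Let $P_m\cong\mathbb C^{dm}$ be the space of polynomial paths $X:[0,1]\to V$ of degree at most $m$ with $X(0)=0$. Let $\Sigma:P_m\to G$ be the signature map.

**Definition 2.** The *rank* of $\Sigma$ is the generic rank of its differential, which equals the dimension of its image. We call $\Sigma$ *identifiable* if a generic $X$ is the only element of $P_m$ with signature $\Sigma(X)$.

In the identifiable case the coefficients of $X$ are rational functions of its signature.

The conjecture in [1] is phrased for the projective variety $\mathcal P_{d,k,m}$ of level-$k$ tensors. If the first level is nonzero, level $k$ determines the lower levels up to scaling the path by a $k$th root of unity [1, Theorem 6.1]. Hence $\dim\mathcal P_{d,k,m}=\operatorname{rank}\Sigma-1$, and the two notions of identifiability agree. The conjecture predicts rank $\min(dm,\lambda)$, and identifiability when $dm<\lambda$.

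## 3 The signature map on polynomial paths

### 3.1 Dimension and identifiability

In the plane the parameter count is always correct.

**Theorem 2.** Let $d=2$ and $k,m\ge1$. Then $\Sigma$ has rank $\min(2m,\lambda)$, and it is identifiable whenever $2m<\lambda$.

In higher dimensions it is correct from some level on.

**Theorem 3.** For every $d\ge3$ there is $k_0(d)$ such that the following hold for $k\ge k_0(d)$.

1. For every $m\ge1$, the rank of $\Sigma$ is $\min(dm,\lambda)$.
2. The map $\Sigma$ is identifiable for all $m$ with $dm<\lambda$, with at most $\binom{d-1}{2}+2$ exceptions. Any exception satisfies $dm=(1-o(1))\lambda$ as $k\to\infty$.

In particular, in these cases polynomial paths first fill $G$, up to Zariski closure, at degree exactly $\lceil\lambda/d\rceil$. We set $k_0(2)=1$.

### 3.2 The short piece of a path

Both theorems come from a statement about germs. Near a regular point, a path can be written as a graph $s\mapsto se_0+x(s)$ with $x(s)\in W$. Put $u=x'$ and
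$$\xi(s)=\operatorname{Ad}(g(s))|_W:W\to L,\qquad F_l=\sum_{i<l}\xi^{(i)}(0)W.$$
For $i\ge1$,
$$\xi^{(i)}(0)w=[u^{(i-1)}(0),w]+\text{terms involving only lower derivatives of }u.\tag{2}$$

**Theorem 4.** For $k\ge k_0(d)$ and generic derivatives of $u$ at $0$, we have $\dim F_l=\min(nl,N)$ for all $l$.

Thus successive derivatives in the $n$ normal directions remain independent until they span $L$. For $n=1$ this is a Wronskian argument, close to the results of Sontag [10] and Coron [5] on generic nonsingular controls. For $n\ge2$, the difficulty is that one direction might stop contributing long before the others.

We overcome this in two steps. First we contract the Lie algebra, as in the nilpotent approximations of control theory. Theorem 1 lets us tune the contraction so that one direction accounts for any prescribed proportion of $L$. This balances the directions up to $o(\lambda)$. We then remove the error using exponential inputs and Descartes' rule of signs.

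## 4 Applications

### 4.1 Choosing the truncation level

Let $k(m)$ be the least $k$ with $\lambda_{d,k}\ge dm$. For fixed $d$,
$$k(m)=\log_d m+\log_d\log m+O(1).$$

**Corollary 1.** Fix $d\ge2$ and let $m$ be large. Below level $k(m)$, a generic path in $P_m$ shares its signature with infinitely many others. At level $k(m)$ it shares it with finitely many, and at level $k(m)+1$ with none. Level $k(m)$ already gives uniqueness for all but $O(\log M)$ degrees $m\le M$.

There is also a bound without asymptotics. Applying Theorem 2 to coordinate planes shows that $\Sigma$ is identifiable in every dimension whenever $2m<\lambda_{2,k}$.

### 4.2 Time-augmented streams

In practice time is often added as a channel.

**Corollary 2.** Let $k\ge k_0(d)$. On the paths $te_0+x(t)$, where $x$ is a $W$-valued polynomial of degree at most $m$ with $x(0)=0$, the signature map has rank $\min(nm,N)$. It is identifiable whenever $n(m+1)\le N$.

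The table gives the degrees up to which we obtain generic uniqueness for $d=2$.

| Level $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Log-signature coordinates | 5 | 8 | 14 | 23 | 41 | 71 | 127 | 226 |
| Planar path | 2 | 3 | 6 | 11 | 20 | 35 | 63 | 112 |
| Time-augmented scalar stream | 3 | 6 | 12 | 21 | 39 | 69 | 125 | 224 |

## 5 Conclusion

For generic polynomial paths, the signature becomes lossless essentially as soon as the log-signature has as many coordinates as the path has parameters.

For $d\ge3$, the levels below $k_0(d)$ remain open, and we give no explicit value of $k_0(d)$. At the possible exceptions in Theorem 3 we prove only that generic fibres are finite. We do not treat piecewise linear paths or the numerical stability of recovery.

## Appendix

Asymptotic notation refers to $k\to\infty$ with $d$ fixed, unless stated otherwise.

### A.1 Control systems

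A *system with $f$ inputs* consists of a finite-dimensional nilpotent Lie algebra $\mathfrak n$ and polynomials $M_1,\dots,M_f\in\mathfrak n[t]$ whose coefficients generate $\mathfrak n$. For scalar inputs $u_j(t)$, put
$$\nabla=\frac d{dt}+\sum_j u_jM_j,$$
acting on functions with values in an $\mathfrak n$-module. On $\mathfrak n$ itself the action is the adjoint one. For a polynomial $T$, the vector $\nabla^iT(t_0)$ is polynomial in $t_0$ and the derivatives $u_j^{(l)}(t_0)$ with $l<i$. Genericity refers to these variables.

The *path system* is $\mathfrak n=L$ with $M_j=e^{t\operatorname{ad}e_0}e_j$ for $1\le j\le n$. In it,
$$\nabla^iM_j(t_0)=e^{t_0\operatorname{ad}e_0}\,\xi^{(i)}(0)e_j,$$
where $\xi$ is computed from $u(t_0+\cdot)$. So Theorem 4 is a statement about this system.

**Lemma 1.** Let a finite-dimensional $\mathfrak n$-module $Y$ be generated by the coefficients of $T_1,\dots,T_s\in Y[t]$. The generic dimension of $\operatorname{span}\{\nabla^iT_j:i<l\}$ increases strictly with $l$ until it equals $\dim Y$. In particular, if $s=1$, the first $\dim Y$ vectors $\nabla^iT_1$ generically form a basis.

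*Proof.* Work over the field of rational functions in $t$ and the $u_j^{(l)}$, and write $\partial_{j,l}=\partial/\partial u_j^{(l)}$. If the span fails to increase, it is a $\nabla$-stable subspace $F$. It is stable under $\partial_{j,l}$ for large $l$, because a basis involves only finitely many variables. We have
$$[\partial_{j,l},\nabla]=\partial_{j,l-1}\quad(l\ge1),\qquad[\partial_{j,0},\nabla]=M_j.$$
Hence $F$ is stable under all $\partial_{j,l}$ and all $M_j$, and therefore under $\partial/\partial t$. It is then stable under the coefficients of the $M_j$ and contains those of the $T_j$. So it is the whole space. ∎

This proves Theorem 4 for $d=2$. For $d\ge3$ we use two operations on systems.

**Shift.** Move the origin of time to any point, choose polynomial inputs $u^0$, and solve $(g^0)'=g^0\sum_j u^0_jM_j$ with $g^0(0)=1$. The polynomials $\operatorname{Ad}(g^0)M_j$ define a system, since they agree with the $M_j$ modulo $[\mathfrak n,\mathfrak n]$. The automorphism $\operatorname{Ad}(g^0)$ carries the old vectors $\nabla^iM_j$ at input $u^0+u$ to the new ones at input $u$.

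**Contraction.** Choose real $\theta_j\ge0$, and give the coefficient of $t^i$ in $M_j$ the *cost* $i+\theta_j$. Filter $\mathfrak n$ by the spans of brackets of total cost at most $c$. Let $\bar{\mathfrak n}$ be the associated graded algebra. The classes of the coefficients, each taken in its assigned cost, define a system $\bar M_j$ on $\bar{\mathfrak n}$.

Split the filtration, and let $\Delta_\varepsilon$ multiply the piece of cost $c$ by $\varepsilon^{-c}$. The bracket transported by $\Delta_\varepsilon$ tends to the graded bracket as $\varepsilon\downarrow0$. For $u_j(t)=\varepsilon^{\theta_j-1}v_j(t/\varepsilon)$ we obtain
$$\Delta_\varepsilon\big(\varepsilon^{i+\theta_j}\nabla^iM_j(\varepsilon t_0)\big)\longrightarrow\bar\nabla^i\bar M_j(t_0),\tag{3}$$
where $\bar\nabla$ has input $v$. The rescaled commutators $[M_j,M_l]$ converge in the same way. Thus independence of such vectors after a contraction implies their generic independence before it.

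### A.2 Completing a basis with one input

**Lemma 2.** Let $\mathfrak s$ be the subalgebra generated by the coefficients of $M_1,\dots,M_{f-1}$, and let $\mathfrak m$ be the $\mathfrak s$-submodule generated by those of $M_f$. Let $\nu\ge\dim\mathfrak m$. For generic polynomial inputs $u_1,\dots,u_{f-1}$ of large degree and all but finitely many $t_0$, the following holds.

Let $\mathcal X$ be a list of $\dim\mathfrak n-\nu$ fixed linear combinations of the vectors $\nabla^iM_j(t_0)$ with $j<f$. Suppose that at $u_f=0$ the list is independent and spans $\mathfrak s$ modulo $\mathfrak s\cap\mathfrak m$. Then for some $u_f$, the list $\mathcal X$ and the vectors $\nabla^iM_f(t_0)$, $i<\nu$, form a basis of $\mathfrak n$.

*Proof.* Filter $\mathfrak n$ by the number $e$ of coefficients of $M_f$ allowed in a bracket. The first two terms are $\mathfrak s$ and $\mathfrak s+\mathfrak m$. Denote the graded system by tildes, and put $\mathfrak a=\bigoplus_{e\ge2}\tilde{\mathfrak n}_e$ and $q=\dim\mathfrak a$.

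Split the filtration, replace $u_f$ by $\varepsilon u_f$, and multiply each piece with $e\ge2$ by $\varepsilon^{1-e}$. As $\varepsilon\to0$, the list $\mathcal X$ tends to its value $\mathcal X_0$ at $u_f=0$. The vector $\nabla^iM_f(t_0)$ tends to $(a_i,b_i)\in\mathfrak m\oplus\mathfrak a$. Here $a_i$ is its value at $u_f=0$, and $b_i$ is the $\mathfrak a$-component of $\tilde\nabla^i\tilde M_f(t_0)$.

By Lemma 1 the $a_i$ with $i<\nu$ span $\mathfrak m$. Hence
$$\Pi=\Big\{p(z)=\sum_{i<\nu}p_iz^i:\ \sum_i p_ia_i\in\operatorname{span}\mathcal X_0\Big\}$$
has dimension $q$. It does not depend on $u_f$.

A dependence among the limiting vectors gives a nonzero $p\in\Pi$ with $\sum p_ib_i=0$. Since also $\sum p_ia_i\in\mathfrak s$, this implies
$$p(\tilde\nabla)\tilde M_f(t_0)=0.\tag{4}$$
It suffices to find $u_f$ for which (4) has no nonzero solution in $\Pi$.

After a shift we may assume that the first $f-1$ inputs vanish. Take $u_f=\sum_{i=1}^S c_ie^{i\alpha t}$. Solve $\Gamma'=\Gamma u_f\operatorname{ad}\tilde M_f$ by iterated integration, starting from the identity and always taking the primitive in $\bigoplus_{l\ge1}e^{l\alpha t}\mathbb C[t]$. The iteration terminates, $\Gamma$ is unipotent, and
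$$(\Gamma\tilde M_f)^{(i)}=\Gamma\tilde\nabla^i\tilde M_f.$$

Let $H$ be the span of the coordinate functions of the $\mathfrak a$-component of $\Gamma\tilde M_f$. Then $H\subset\bigoplus_{l\ge1}e^{l\alpha t}\mathbb C[t]$, with coefficients rational in $\alpha$. For $\alpha=1$ and large $S$, our inputs realise any prescribed finite list of derivatives. Apply Lemma 1 to the ideal $\bigoplus_{e\ge1}\tilde{\mathfrak n}_e$ and fix the $c_i$ so that $\dim H=q$ at $\alpha=1$. This then holds for all but finitely many $\alpha$.

Equation (4) implies $p(d/dt)h(t_0)=0$ for every $h\in H$. We show that this pairing of $\Pi$ with $H$ can be made nondegenerate.

Replacing $c_i$ by $\zeta^ic_i$ multiplies the $l$th summand by $\zeta^l$. As $\zeta\to0$, the space $H$ therefore tends to a direct sum $\bigoplus_l e^{l\alpha t}H_l(\alpha)$. Each $H_l(\alpha)$ is a space of polynomials of bounded degree depending rationally on $\alpha$. It has a limit $H_l$ in the Grassmannian as $\alpha\to\infty$. Put $q_l=\dim H_l$, so that $\sum q_l=q$. Exclude the finitely many $t_0$ at which the Wronskian of some $H_l$ vanishes.

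Now put $\tau=\alpha(t-t_0)$ and let $\alpha\to\infty$. The function space tends to $\bigoplus_l e^{l\tau}\mathbb C[\tau]_{<q_l}$. The space $\{p(\alpha z):p\in\Pi\}$ tends to the span of $q$ distinct monomials. The pairing of $p$ with $\tau^ie^{l\tau}$ is $p^{(i)}(l)$, so the limiting matrix is real.

A real null vector of that matrix would be a nonzero polynomial with at most $q$ terms and at least $q$ positive zeros, counted with multiplicity. Descartes' rule excludes this. Choosing $\alpha$ large, then $\zeta$ small, and then $\varepsilon$ small completes the proof. ∎

### A.3 Balancing the inputs approximately

A *weighted space* is a finite-dimensional space with a filtration $B=B_{\ge1}\supset\dots\supset B_{\ge k+1}=0$. Subspaces and quotients carry the induced filtrations. Write $b_a=\dim B_{\ge a}/B_{>a}$, and define the *mass*
$$\mu(B)=\sum_a b_ad^{-a}.$$
Mass is additive over a subspace and its quotient.

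Let $\mathfrak F_f(B)$ be the free Lie algebra on $B\otimes\mathbb C^f$ modulo brackets of total weight above $k$. Using a basis adapted to the filtration, one sees that a subspace $B'$ generates $\mathfrak F_f(B')$. The quotient by the ideal it generates is $\mathfrak F_f(B/B')$.

For $1\le f\le n$, call $B$ *$f$-admissible* if $b_a\le(d-f)^{a-1}$ for all $a$. This property passes to subquotients. Put
$$\delta_f(B)=\frac{kf}{d}\big(1-f\mu(B)\big)\ge0.$$
A *free system* is $\mathfrak F_f(B)$, with $B$ admissible, together with $M_j=\beta(t)\otimes e_j$, where the coefficients of $\beta\in B[t]$ span $B$. By Theorem 1, the path system is free, with $f=n$ and $b_a=1$ for $a\le k$.

**Lemma 3.** Uniformly over $f$-admissible $B$,
$$\dim\mathfrak F_f(B)=\big(e^{-\delta_f(B)}+o(1)\big)\lambda.$$

*Proof.* Put $P(z)=f\sum b_a(z/d)^a$. It is dominated coefficientwise by $P_\infty(z)=fz/(d-(d-f)z)$. Fix $1<z_1<d/(d-f)$. By passing to subsequences, it suffices to consider two cases.

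If $1-P(1)$ stays bounded away from zero, so does $1-P(z)$ for some fixed $z>1$. Since $1/(1-P(dz))$ counts words in the generators, the dimension is exponentially smaller than $d^k$. Also $\delta_f(B)\to\infty$, so the claim holds.

If $P(1)\to1$, then $P\to P_\infty$ uniformly on $|z|\le z_1$. So $1-P$ has a single simple zero $z_0$ in that disc. Since $P_\infty'(1)=d/f$,
$$z_0=1+(1+o(1))\,\delta_f(B)/k.$$
Let $\ell_l$ be the dimension in weight $l$. Witt's identity [9] says that $\prod_l(1-z^l)^{\ell_l}=1-P(dz)$ before truncation. Logarithmic differentiation and the residue theorem give
$$\sum_{j\mid l}j\ell_j=d^l\,[z^l]\frac{zP'}{1-P}=d^l\big(z_0^{-l}+O(z_1^{-l})\big).$$
Comparison with $P_\infty$ gives $\ell_j\le d^j/j$. Thus proper divisors, and weights below $k-\sqrt k$, are negligible. For the remaining weights, $z_0^{-l}=e^{-\delta_f(B)}+o(1)$. Finally, $\lambda\sim\sum_{l\le k}d^l/l$. ∎

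**The splitting construction.** Consider a free system $\mathfrak n=\mathfrak F_f(B)$ with $f\ge2$. Let $c\le\sigma\le\dim\mathfrak n/\lambda-c$ for a constant $c>0$. We construct a contraction in which the first $f-1$ inputs account for $(\sigma+o(1))\lambda$ dimensions.

Put $D=d-f+1$, so that $2\le D<d$, and write $\delta=\delta_{f-1}$. By Theorem 1,
$$\mathfrak n=\mathfrak l\ltimes\mathfrak F_{f-1}(E),\qquad\mathfrak l=\mathfrak F_1(B),$$
where $E$ is $\mathcal T(B)\otimes B$ truncated above weight $k$.

The space $E$ has dimension at most $D^{a-1}$ in weight $a$, so it is $(f-1)$-admissible. The algebra $\mathfrak l$ has dimension at most $D^a/a$ in weight $a$, by the comparison in Lemma 3. In particular $\dim\mathfrak l=o(\lambda)$, and $e^{-\delta(E)}=\dim\mathfrak n/\lambda+o(1)$.

Shift time generically, and shift the last input by a generic polynomial $u^0$. Then
$$M_f=Z(t)=\sum_i Z_it^i\in\mathfrak l[t],\qquad M_j=T(t)\otimes e_j\quad(j<f),$$
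with $T=\sum_i T_it^i\in E[t]$. By Lemma 1, the first coefficients of $Z$ form a basis of each $\mathfrak l/\mathfrak l_{>a}$. Likewise, the first coefficients of $T$ form a basis of each $E/E_{>a}$, and of the quotient $E'$ of $E$ by the submodule generated by $\operatorname{Sym}^2B$.

Consequently, for $R_0\le\dim E$, the weights of $A=\operatorname{span}(T_i:i<R_0)$ are the $R_0$ smallest weights of $E$. Choose the least $R_0$ with $\delta(A)\le-\log\sigma$. Let $\omega$ be the largest weight of $A$, and put $\chi=(D/d)^\omega$. We claim
$$e^{-\delta(A)}=\sigma+o(1),\qquad\chi\asymp1/k,\qquad R_0\asymp D^\omega.\tag{5}$$

Since $A$ has no weights above $\omega$, we have $\delta(A)\ge k\chi/d$. Hence $\chi=O(1/k)$ and $\omega\to\infty$. The last generator changes $\delta$ by $O(kd^{-\omega})=o(1)$, which gives the first assertion. Since $E/A$ has only weights at least $\omega$,
$$\delta(A)-\delta(E)\le dk\chi,\tag{6}$$
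which gives the second.

For the third, $R_0\le D^\omega$. Conversely, take the least $a$ with $D^{a-1}\ge2R_0$. The space $A$ lacks at least half of the $D^{a-1}$ generators allowed in weight $a$. Thus $(D/d)^a=O(1/k)$, and $a\ge\omega-O(1)$. This proves (5).

Now choose an irrational $R\in(R_0-1,R_0)$, and contract with $\theta_f=R$ and $\theta_j=0$ for $j<f$. Each cost is uniquely of the form $eR+i$ with integers $e,i\ge0$. We call $e$ the *degree*.

By the Jacobi identity, the cost filtration on $\mathfrak F_{f-1}(E)$ is generated by that on $E$. Choosing a basis of $E$ adapted to both cost and weight gives
$$\bar{\mathfrak n}=\bar{\mathfrak l}\ltimes\mathfrak F_{f-1}(\bar E),$$
where $\bar E$ has the same weights as $E$. Its part of cost below $R$ has the weights of $A$, and we also call it $A$.

The ideal $\mathfrak i$ of positive degree is generated by the coefficients of $\bar M_f$. The quotient $\bar{\mathfrak n}/\mathfrak i$ is the free system with $f-1$ inputs on the span of the $\bar T_i$.

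Let $J\subset\bar E$ be spanned by the $\bar T_i$ with $i>R$, the coefficients of $\bar Z(t)\bar T(t)$, and all pieces of cost at least $2R$. It is an $\bar{\mathfrak l}$-submodule, because its elements cost at least $R$ and the action adds at least $R$. Let $\mathfrak k$ be the ideal generated by $J\otimes\mathbb C^{f-1}$.

**Lemma 4.** In this construction,
$$\mu(J)=o(1/k),\qquad\dim\mathfrak k=o(\lambda),\qquad\dim\bar{\mathfrak n}/\mathfrak i=(\sigma+o(1))\lambda.$$
Moreover $\bar Z\bar T\ne0$ for large $k$.

*Proof.* Fix $s$. For $s<a\le k$ put
$$p=\max\big(\dim\mathfrak l/\mathfrak l_{>a},\ \dim E/E_{>a-s}\big)=O(D^a/a+D^{a-s}).$$
Modulo $E_{>a}$, the products $Z_iT_{i'}$ with $i,i'<p$ span a space containing $\mathfrak l_{\ge s}E$. They cost at most $R+2p$.

The quotient $E/\mathfrak l_{\ge s}E$ is generated by $B$ over $\mathfrak l/\mathfrak l_{\ge s}$, a Lie algebra of dimension at most $D^s$. By the Poincaré–Birkhoff–Witt theorem, its dimension in weights up to $a$ is at most $a(a+1)^{D^s}(D-1)^a$. For fixed $s$ this is $o(D^a)$ as $a\to\infty$.

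Let $s$ grow slowly with $a$. We obtain a sequence $\gamma_a\to0$, depending only on $d$, such that the pieces of $\bar E/\bar E_{>a}$ of cost above $R+\gamma_aD^a$ have total dimension at most $\gamma_aD^a$.

All weights of $J$ are at least $\omega$, since cost below $R$ accounts for all smaller weights. Fix an integer $b$. For $\omega\le a\le\omega+b$ and large $k$, (5) gives $\gamma_aD^a<R$. Below cost $2R$, the space $J$ has at most one generator in each cost $i$ and each cost $R+i$. Hence it has at most $3\gamma_aD^a+2$ weights up to $a$. Therefore
$$\mu(J)\le o(\chi)+O\big(\chi(D/d)^b\big).$$
As $b$ is arbitrary, $\mu(J)=o(1/k)$. Both dimension statements now follow from Lemma 3 and (5).

Finally, $\delta_f(B)$ is bounded, so $B$ has generators $b_1,b_2$ of weights $1,2$ for large $k$. Words in these generators followed by $b_1\wedge b_2$ show that $\dim E'$ grows exponentially in $k$. By (5), $R_0$ grows at most polynomially. So the $T_i$ with $i<R_0$ are independent in $E'$. The element $Z_0T_0$ is a nonzero symmetric tensor and vanishes in $E'$. It is therefore outside their span, and its class in cost $R$ is nonzero. ∎

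**Proposition 5.** Let $\mathfrak n$ be a free system with $f$ inputs and $\dim\mathfrak n\ge c\lambda$, for a constant $c>0$. There is $\nu=\dim\mathfrak n/f-o(\lambda)$ such that the vectors
$$\nabla^iM_j\quad(i<\nu,\ j\le f),\qquad[M_j,M_l]\quad(j<l)$$
are generically independent.

*Proof.* The case $f=1$ is Lemma 1. For $f\ge2$, apply the construction with $\sigma\lambda=(1-1/f)\dim\mathfrak n$.

By induction, the vectors involving only indices below $f$ are independent modulo $\mathfrak i$. The module $\mathfrak i/(\mathfrak i\cap\mathfrak k)$ has dimension $\dim\mathfrak n/f+o(\lambda)$. By Lemma 1, that many initial vectors $\bar\nabla^i\bar M_f$ are independent in it. The remaining commutators $\bar Z\bar T\otimes e_j$ lie in $\mathfrak i\cap\mathfrak k$, and are independent by Lemma 4. Conclude by (3). ∎

### A.4 Balancing the inputs exactly

Let $d\ge3$, and write $N=nr_0+\rho_0$ with $1\le\rho_0\le n$. Apply the splitting construction to the path system with $\sigma=1-1/n-\eta$. Here $\eta>0$ is a small constant depending only on $d$. For $w\in W$ put $\bar M_w=\sum_j w_j\bar M_j$.

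**Proposition 6.** Let $k$ be large. For generic polynomial inputs $v_1,\dots,v_{n-1}$ of large degree and all but finitely many $t_0$, the following holds. For every $\rho_0$-dimensional subspace $\hat Q\subset W$ containing $e_n$, there is $v_n$ such that
$$\bar\nabla^i\bar M_j(t_0)\quad(i<r_0,\ j\le n),\qquad\bar\nabla^{r_0}\bar M_w(t_0)\quad(w\text{ in a basis of }\hat Q)$$
form a basis of $\bar{\mathfrak n}$.

*Proof.* Here $D=2$, the space $E$ has dimension $2^{a-1}$ in each weight $a\le k$, and $\delta(E)=o(1)$. Thus $2^{\omega-1}\le R_0<2^\omega$. By (6), $k\chi$ is bounded below by a positive constant independent of $\eta$. The positive constants $c_1,c_2,c_3$ below are also independent of $\eta$.

Shift the last input of $\bar{\mathfrak n}$ by a generic polynomial $\varphi$ of degree $2R_0$, keeping the origin of time. This replaces $\bar Z,\bar T$ by polynomials $Z^\varphi,T^\varphi$. Let $C\subset\bar E$ be the span of the coefficients of $T^\varphi$. For the shifted system, in the notation of Lemma 2,
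$$\mathfrak s=\mathfrak F_{n-1}(C),\qquad\mathfrak m\subset\mathfrak i,\qquad\mathfrak s+\mathfrak i=\bar{\mathfrak n}.$$
We need three estimates.

*The size of $\mathfrak s$.* Apply Lemma 1 to the $\bar{\mathfrak l}$-modules $\bar E/\bar E_{>a}$. The image of $C$ in each has dimension at least $\min(2R_0,2^a-1)$. Hence
$$\mu(C)\ge\mu(A)+R_0d^{-\omega-1},$$
so $\delta(C)\le\delta(A)-c_1$. For small $\eta$ and large $k$, Lemma 3 gives
$$\dim\mathfrak s\ge(1-1/n+\eta)\lambda.\tag{7}$$

*The size of $\mathfrak m$.* The quotient $\bar E/J$ consists of $A$ and a part of degree one and cost below $2R$. In this quotient
$$T^\varphi=\bar T+T^1,\qquad T^1(t)=\Big(\int_0^t\varphi\bar Z\Big)\bar T(t),\tag{8}$$
which is a polynomial of degree at most $3R_0$. So the image $C'$ of $C$ has dimension at most $3R_0+1$. It lacks at least $2^\omega$ of the generators allowed in weights up to $\omega+2$. Since $\mu(C)\le\mu(C')+\mu(J)$, we get $\delta(C)\ge c_2$.

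Extend an adapted basis of $C$ to one of $\bar E$. Each added vector has weight at least $\omega$, hence mass $o(1/k)$. Divide these vectors between two spaces $O_1,O_2$ of nearly equal mass, so that
$$\delta(C+O_i)=\delta(C)/2+o(1).$$
Apart from elements of $\bar{\mathfrak l}$, the module $\mathfrak m$ is spanned by brackets with at most one generator outside $C$. Thus
$$\mathfrak s+\mathfrak m\subset\bar{\mathfrak l}+\mathfrak F_{n-1}(C+O_1)+\mathfrak F_{n-1}(C+O_2).$$
The last two summands both contain $\mathfrak s$. By Lemma 3, the codimension of $\mathfrak s+\mathfrak m$ is at least
$$\big((1-e^{-\delta(C)/2})^2-o(1)\big)\lambda\ge c_3\lambda.$$
For $\eta<c_3/3$ it follows that
$$\dim\mathfrak m\le\dim(\mathfrak s+\mathfrak m)-\dim\bar{\mathfrak n}/\mathfrak i\le(1/n-\eta)\lambda.\tag{9}$$

*The size of $\mathfrak s/(\mathfrak s\cap\mathfrak m)$.* The coefficients of $(\int_0^t\varphi Z^\varphi)T^\varphi\otimes e_j$ lie in $\mathfrak m$. Modulo $\mathfrak k$ they equal those of $T^1\otimes e_j$.

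Let $C''$ consist of the elements of $C'$ that are purely of degree one. By (8), $C''\otimes\mathbb C^{n-1}$ lies in the image of $\mathfrak m$. Therefore the image of $\mathfrak s$ modulo $\mathfrak m+\mathfrak k$ is a quotient of $\mathfrak F_{n-1}(C'/C'')$. Since $\dim C'/C''\le R_0$, this weighted space has mass at most $\mu(A)$. Lemmas 3 and 4 give
$$\dim\mathfrak s/(\mathfrak s\cap\mathfrak m)\le(\sigma+o(1))\lambda.\tag{10}$$

Now set the last input of the shifted system to zero, and note that $r_0=\lambda/n+O(1)$. By (7) and Proposition 5, the vectors $\nabla^iM_j$ with $j<n$ and $i\le r_0$ are generically independent in $\mathfrak s$.

Apply Proposition 5 also to $\bar{\mathfrak n}/\mathfrak i$, which is a quotient of $\mathfrak s/(\mathfrak s\cap\mathfrak m)$. By (10), the first $\sigma\lambda/(n-1)-o(\lambda)$ orders span a subspace of codimension $o(\lambda)$ in $\mathfrak s/(\mathfrak s\cap\mathfrak m)$. By Lemma 1, a further $o(\lambda)$ orders span all of it. Since $\sigma/(n-1)<1/n$, the orders $i<r_0$ suffice.

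Put $W'=\operatorname{span}(e_1,\dots,e_{n-1})$. By (9), Lemma 2 applies with $\nu=r_0+1$. Take for $\mathcal X$ the orders $i<r_0$ on $W'$ and order $r_0$ on $\hat Q\cap W'$. Undoing the shift by $\varphi$ finishes the proof. ∎

**Proof of Theorem 4.** The case $d=2$ was proved in A.1. For $d\ge3$, Proposition 6 and (3) give $\dim F_{r_0}=nr_0$ and $F_{r_0+1}=L$ generically. ∎

### A.5 From germs to polynomial paths

Write
$$dm-1=nr+\rho,\qquad0\le\rho<n.$$
Then $r\ge m$. Let $X^0,\dots,X^n$ be the coordinates of $X\in P_m$, and let $P_m^1$ be the affine space of dimension $dm-1$ defined by $(X^0)'(0)=1$. Near the origin each $X\in P_m^1$ is a graph, and so determines a germ $u$.

Call $X$ *regular* if $X\mapsto u\bmod s^r$ is a submersion at $X$ and $X\mapsto u\bmod s^{r+1}$ is an immersion there. This is an open condition. For regular $X$, the coefficients of $s^r$ in the variations with $\delta u=O(s^r)$ form a $\rho$-dimensional subspace $Q(X)\subset W$. It depends continuously on $X$.

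**Lemma 7.** Regular paths exist. If $d\ge3$, $m\ge6$ and $\rho>0$, there is a regular path with $u_n\equiv2s\pmod{s^r}$ and $Q(X)\not\subset W'$.

*Proof.* Choose $l_j\in\{r,r+1\}$ with sum $dm-1$, taking $l_n=r+1$ if $\rho>0$. For regularity and the assertion about $Q(X)$, it suffices that $\delta u_j=O(s^{l_j})$ for all $j$ forces $\delta X=0$.

Put $\psi=\delta X^0=\sum_{i=2}^m\psi_it^i$. The variation of the graph is
$$\delta x_j(X^0(t))=\delta X^j-\psi\,(X^j)'/(X^0)'.$$
Vanishing of its coefficients up to $t^m$ determines $\delta X^j$. The coefficients of $t^{m+1},\dots,t^{l_j}$ impose $l_j-m$ conditions on $\psi$. There are $m-1$ conditions in total, and we make them independent one coordinate at a time.

Take $(X^j)'=(1-bt)^{m-1}$. Identify the functional "coefficient of $t^i$ in $\psi/(X^0)'$" with $z^{i-2}$. The new conditions then span the polynomials of degree at most $l_j-2$ divisible by $(z-b)^{m-1}$.

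The space of $\psi$ surviving the earlier conditions has dimension at least $l_j-m$. Its annihilator in $\mathbb C[z]_{\le l_j-2}$ therefore has dimension at most $m-1$. Choose $b$ where the Wronskian of this annihilator is nonzero. It then contains no nonzero multiple of $(z-b)^{m-1}$, so the new conditions are independent of the earlier ones. With $X^0=t$, this proves the first assertion.

For the second, start with
$$X^0=t+t^{m-1},\qquad X^n=t^2+2t^m.$$
Then $u_n=2s+O(s^{2m-3})$, and $2m-3\ge r$. The conditions from coordinate $n$ are the vanishing of $\psi_m+\psi_2,\psi_3,\dots,\psi_{l_n-m+1}$. They are independent. Choose the other coordinates as above. ∎

The *horizontal space* at $g\in G$ is $gV$.

**Lemma 8.** Let $X$ be regular.

1. If $\dim F_r=\min(nr,N)$, then $\operatorname{rank}\Sigma\ge1+\dim\big(F_r+\xi^{(r)}(0)Q(X)\big)$.
2. Put $l=r+1$ if $\rho=0$, and $l=r+2$ otherwise. If $\dim F_l=nl$, then at some point of $P_m$ the image of $d\Sigma$ and the horizontal space together span at least $dm+n$ dimensions.

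*Proof.* For small $h$, the signature of the graph over $[0,h]$ is $\Sigma(X(\tau\,\cdot))$, where $X^0(\tau)=h$. Identify tangent spaces of $G$ with $\mathfrak g$ as in (1). Varying $h$ gives a vector outside $L$. Varying $X$ gives
$$\int_0^h\xi(s)\,\delta u(s)\,ds\in L.$$
The horizontal space contains $\xi(h)W\subset L$.

Let $H=\{\ell\circ\xi:\ell\in L^*\}$. Replace $s$ by $hs$ and let $h\to0$. Any finite-dimensional space of analytic germs then converges, after rescaling a suitable basis, to the span of the lowest-order terms of its elements. The variations $\delta u$ converge to
$$\mathcal D=W[s]_{<r}\oplus Q(X)s^r,$$
and $H$ converges to a space $H_0$. By lower semicontinuity of rank, it suffices to examine the pairing $\int_0^1$ between $H_0$ and $\mathcal D$.

For (1), suppose first that $F_r=L$. Then $H_0$ is an $N$-dimensional subspace of $W^*[s]_{<r}$, and the pairing has rank $N$. Otherwise $H_0$ contains $W^*[s]_{<r}\oplus Us^r$, where
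$$U=\{\ell\circ\xi^{(r)}(0):\ell|_{F_r}=0\}.$$
Replacing $s^r$ on both sides by the $r$th Legendre polynomial on $[0,1]$ makes the pairing block diagonal. Its rank is $nr$ plus the rank of the pairing of $U$ with $Q(X)$, as required.

For (2), $H_0$ contains $W^*[s]_{<l}$. Suppose $q\in\mathcal D$ and $w\in W$ satisfy $\int_0^1pq+p(1)w=0$ for every $p\in H_0$. Take $p=(1-s)q^*$, where $q^*$ is the conjugate transpose. This gives $q=0$, and then $w=0$. The rank is therefore at least $1+(dm-1)+n$. ∎

**Lemma 9.** The conclusion of Lemma 8(2) implies that $\Sigma$ is identifiable.

*Proof.* The derivative of $\tau\mapsto\Sigma(X(\tau\,\cdot))$ at $1$ is the horizontal vector $\Sigma(X)X'(1)$. Hence for generic $X$, the differential $d\Sigma$ is injective and its image meets the horizontal space exactly in the line spanned by this nonzero vector. A generic $X$ also has degree exactly $m$, and $X(t)/t$ has no zero in $\mathbb C$.

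The paths failing any of these conditions have an image of dimension below $dm$. So there is a dense smooth open subset $\mathcal Z$ of $\overline{\Sigma(P_m)}$, contained in the image, all of whose preimages satisfy them. Intersecting its tangent spaces with the horizontal spaces defines a holomorphic line field on $\mathcal Z$.

Suppose $\Sigma(X)=\Sigma(Y)\in\mathcal Z$. Near $\tau=1$, the curves $\Sigma(X(\tau\,\cdot))$ and $\Sigma(Y(\tau\,\cdot))$ are integral curves of this line field through the same point. They agree up to reparametrisation. Their first levels give $Y=X\circ\phi$ near $1$, with $\phi$ analytic and $\phi(1)=1$.

The finite map $t\mapsto X(t)$ has a single reduced point over $0$, so it is birational onto its image. Thus $\phi$ is rational. Since $X$ and $Y$ are polynomials of the same degree, $\phi$ is affine. Finally, $X(\phi(0))=0$ gives $\phi(0)=0$. Hence $Y=X$. ∎

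### A.6 Proofs of the main results

**The rank in Theorems 2 and 3.** The upper bound $\min(dm,\lambda)$ is clear. By (2), $F_{r+1}$ depends only on $u\bmod s^r$. Regular paths realise an open set of these truncations. So Theorem 4 and Lemma 8(1) give the lower bound if $\rho=0$, if $N\le nr$, or if $N\ge n(r+1)$. This covers $d=2$ completely.

In the remaining case $d\ge3$, $\rho>0$ and $r=r_0$. For large $k$ we have $m\ge6$ and $R>2$. We must check the position of $Q(X)$.

By Lemma 7 and the submersion property, an open set of truncations of the form $(v_1,\dots,v_{n-1},2s)$ is realised by regular paths with $Q(X)\not\subset W'$. Choose $v_1,\dots,v_{n-1}$ and $t_0$ as in Proposition 6, with Taylor expansions at $t_0$ in this open set. Let $X$ be a corresponding regular path, and put
$$Q_\infty=(Q(X)\cap W')\oplus\mathbb Ce_n.$$
Choose $\hat Q\ni e_n$ of dimension $\rho_0$ that contains, or is contained in, $Q_\infty$. Take $v_n$ from Proposition 6.

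Undo the contraction and the shift by $u^0$. In the rescaled time of (3), the resulting path has velocity
$$\varepsilon e_0+\sum_{j<n}v_j(t)e_j+\big(\varepsilon u^0(\varepsilon t)+\varepsilon^Rv_n(t)\big)e_n.$$
Put $\kappa=2/(u^0)'(0)$, which is defined because $u^0$ is generic. Apply the linear map fixing $W'$ and sending
$$\varepsilon\big(e_0+u^0(\varepsilon t_0)e_n\big)\mapsto e_0,\qquad e_n\mapsto\kappa\varepsilon^{-2}e_n.$$
It induces an automorphism of $\mathfrak g$ preserving $L$. The transformed path is a graph over $s=t-t_0$, whose input tends to $(v_1,\dots,v_{n-1},2s)$. Its truncation modulo $s^r$ is therefore realised by regular paths $X_\varepsilon\to X$.

Let $K_\varepsilon=\operatorname{diag}(1,\dots,1,\kappa\varepsilon^{R-2})$ act on $W$. By (3), after a common linear isomorphism of $L$, the maps $\xi^{(i)}(0)K_\varepsilon$ of $X_\varepsilon$ converge to $w\mapsto\bar\nabla^i\bar M_w(t_0)$ for $i\le r$. Also $K_\varepsilon^{-1}Q(X_\varepsilon)\to Q_\infty$, because $Q(X)\not\subset W'$.

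For small $\varepsilon$, Proposition 6 now gives $\dim F_r=nr$ and
$$\dim\big(F_r+\xi^{(r)}(0)Q(X_\varepsilon)\big)=nr+\min(\rho,\rho_0)=\min(dm-1,N).$$
Lemma 8(1) completes the proof. ∎

**Identifiability in Theorem 2.** Here $n=1$, $\rho=0$ and $r=2m-1$. If $2m<\lambda$, then $r+1\le N$. Theorem 4 gives $\dim F_{r+1}=r+1$ at a generic regular path. Apply Lemmas 8(2) and 9. ∎

**Identifiability in Theorem 3.** Suppose that $n(r+2)\le N$ and that, for generic germs,
$$F_{r+2}\cap[W,W]=F_{r+1}\cap[W,W].\tag{11}$$
By Theorem 4, the map
$$\xi^{(r+1)}(0):W\to L/(F_{r+1}+[W,W])$$
is then generically injective. By (2), this map depends only on $u\bmod s^r$. It is therefore injective at a generic regular path, which consequently has $\dim F_{r+2}=n(r+2)$. Lemmas 8(2) and 9 give identifiability.

It remains to count the degrees with $dm<\lambda$ that fail one of the two conditions. The first can fail only if $\lambda-2n<dm<\lambda$, which allows at most two degrees. The generic dimension of $F_l\cap[W,W]$ increases at most $\dim[W,W]=\binom n2$ times. Distinct degrees have distinct $r$, so (11) fails for at most $\binom n2$ degrees.

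Finally, Proposition 5 for the path system gives $F_l\cap[W,W]=0$ for $l\le N/n-o(\lambda)$. Every exception therefore has $dm=(1-o(1))\lambda$. ∎

**Proof of Corollary 1.** Below level $k(m)$ the target has dimension less than $dm$, so generic fibres have positive dimension. At level $k(m)$ the rank is $dm$, so they are finite. At the next level $dm\le(1/d+o(1))\lambda$, and there are no exceptions to identifiability. Degrees up to $M$ involve $O(\log M)$ levels. Each level has boundedly many exceptions, including the possible degree with $dm=\lambda$. ∎

**Proof of Corollary 2.** Consider the family $cte_0+x(t)$, of dimension $nm+1$. It is invariant under $t\mapsto\tau t$. At $c=1$ the inputs and their variations range over $W[s]_{<m}$. The proofs of Lemmas 8 and 9 therefore apply with $r=m$, $Q=0$ and $nm+1$ in place of $dm$.

By Theorem 4, the rank is $1+\min(nm,N)$, and the map is identifiable if $n(m+1)\le N$. The first level determines $c$, and scaling $e_0$ identifies the slices with $c\ne0$. Restricting to $c=1$ gives the result. ∎
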